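# On the Optimal Oracle Complexity of Nonsmooth Composite Problems on a Riemannian Manifold of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the deterministic first-order oracle complexity of nonsmooth composite problems on a given $d$-dimensional manifold. Under the assumptions for which Xu, Jiang, Liu, and So proved an $\mathcal O(\varepsilon^{-3})$ bound, a Riemannian inexact augmented Lagrangian method with a new inner solver finds an $\varepsilon$-stationary point in $\widetilde{\mathcal O}(\varepsilon^{-\gamma_d})$ calls to the same oracle, where $\gamma_d=\max\{1,\,2-4/(d+1)\}<2$. Conversely, on every compact connected manifold, every deterministic method needs $\Omega(\varepsilon^{-\gamma_d})$ calls. The constants depend on the manifold.

## 1 Introduction

We study the problem
$$\min_{x\in\mathcal M}\ \{\Phi(x):=f(x)+h(\mathcal A(x))\}.\tag{1.1}$$
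Here $\mathcal M$ is a smooth $d$-dimensional embedded submanifold of a Euclidean space $\mathcal E_1$, the function $f$ is continuously differentiable, and $\mathcal A$ maps $\mathcal E_1$ smoothly into a Euclidean space $\mathcal E_2$. The function $h$ is convex and Lipschitz, and is accessed through its proximal mapping. Sparse principal component analysis and sparse canonical correlation analysis are standard examples.

For linear $\mathcal A$, a smoothing method [3] and an augmented Lagrangian (AL) method [10] reach an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ oracle calls. Xu, Jiang, Liu, and So [21] obtained this bound for nonlinear $\mathcal A$, using a Riemannian inexact AL (RiAL) method with the classical dual update. Their theorem is the one we improve. Smaller exponents are known in other settings. The manifold proximal gradient method [7] takes $\mathcal O(\varepsilon^{-2})$ iterations, each of which solves a nonsmooth subproblem. Si, Deng, and Huang [19] recently gave a single-loop $\mathcal O(\varepsilon^{-2})$ method for $\mathcal A=\mathrm{id}$, under a normal compatibility condition on $(\mathcal M,h)$. For the related task of game stationarity in smooth nonconvex-concave minimax problems, the dimension-free complexity is $\Theta(\varepsilon^{-5/2})$ [16].

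For smooth problems on a cube, Vavasis [20] showed that the exponent drops below 2 once the dimension is fixed. The cut-and-flow (CF) method of Bubeck and Mikulincer [6] attains the exponent $2-4/(d+1)$, and the optimal exponent on the square is $1/2$ [6, 13, 20]. Further lower bounds for smooth Euclidean problems in fixed dimension appear in [22–24]. The algorithms of [6, 13, 20] need function values and a Lipschitz gradient. Neither is available for (1.1): the gradient of the AL term has a Lipschitz constant of order $1/\varepsilon$, the curvature of $f$ is bounded only from above in [21], and the oracle never returns a value of $h$. *We ask for the optimal exponent for problem (1.1) on a given manifold.*

**Table 1.** Oracle complexity bounds for problem (1.1).

| Method | Mapping $\mathcal A$ | Main further restriction | Complexity |
|---|---|---|---|
| ManIAL [10] | linear | compact $\mathcal M$ | $\mathcal O(\varepsilon^{-3})$ |
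| RiAL [21] | nonlinear | none | $\mathcal O(\varepsilon^{-3})$ |
| RADMM-F [19] | identity | compact $\mathcal M$, normal compatibility | $\mathcal O(\varepsilon^{-2})$ |
| RiAL-CF (Theorem 3.1) | nonlinear | constants depend on $d$ | $\widetilde{\mathcal O}(\varepsilon^{-\gamma_d})$ |
| Lower bound (Theorem 4.1) | identity | deterministic methods | $\Omega(\varepsilon^{-\gamma_d})$ |

We show that for deterministic methods the answer, in every dimension, is
$$\gamma_d:=\max\Big\{1,\ \frac{2(d-1)}{d+1}\Big\}.$$
Our method keeps the outer loop of [21] and takes from [6] the strategy of confining descent steps by walls. Two ingredients make this strategy work for (1.1). First, we sample each wall at the proximal points of a regular grid, so that the sampling error does not depend on the penalty parameter. This uses Minty's parametrization [15], in the spirit of Dudley's approximation of convex bodies [11]. Second, we recover the missing function values by integrating gradients along a tree. The lower bound has two parts, one exploiting the absence of values of $h$ and the other based on a pursuit game.

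## 2 Notation and Preliminaries

The manifold $\mathcal M$ has no boundary and carries the induced metric. We write $\mathrm T_x\mathcal M$ for its tangent space at $x$ and $\mathrm P_x$ for the orthogonal projection onto that space. The indicator function and normal cone of a convex set $Q$ are $\iota_Q$ and $N_Q$. The letters $c,C$ and the $\mathcal O$-notation, when used for constants, stand for positive numbers independent of the accuracy and the iteration counters.

For a closed proper convex function $\psi$ and $\lambda>0$, let $M_{\lambda\psi}(y)$ and $\mathrm{prox}_{\lambda\psi}(y)$ be the minimum and the minimizer of $\psi+\|\cdot-y\|^2/(2\lambda)$.

**Theorem 2.1** ([2, Chapters 3, 6, and 10]). *The function $M_{\lambda\psi}$ is convex, and its gradient*
$$\nabla M_{\lambda\psi}(y)=(y-\mathrm{prox}_{\lambda\psi}(y))/\lambda\in\partial\psi(\mathrm{prox}_{\lambda\psi}(y))$$
*is $1/\lambda$-Lipschitz. If $\psi$ is $\ell$-Lipschitz, then its subgradients have norm at most $\ell$, and $\psi-\lambda\ell^2/2\le M_{\lambda\psi}\le\psi$.*

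We solve convex subproblems by cutting planes. See [9] for an earlier use of cutting planes in low-dimensional nonsmooth nonconvex optimization.

**Lemma 2.1.** *Let $Q\subset[-1,2]^d$ be a box, possibly of lower dimension. Let $\psi$ be convex on $Q$, with a gradient that is bounded by $\Lambda\ge1$ and is $\Lambda$-Lipschitz. For $0<\delta\le1/2$, one can find $w\in Q$ with*
$$\langle\nabla\psi(w),w-w'\rangle\le\delta\quad\forall\,w'\in Q\tag{2.1}$$
*using $\mathcal O(\log(\Lambda/\delta))$ gradients and no values of $\psi$. If $\psi$ is 1-strongly convex, then $w$ lies within $\sqrt\delta$ of its minimizer over $Q$.*

*Proof.* The center-of-gravity method generates its iterates from gradients alone. One of the first $j$ iterates satisfies $\psi(w)-\min_Q\psi\le\theta:=C\Lambda(1-1/e)^{j/d}$ [5, Theorem 2.1]. If $\theta\le1$, the descent lemma at $w+\sqrt\theta(w'-w)$ bounds the left side of (2.1) by $\sqrt\theta\,(1+\Lambda\,\mathrm{diam}(Q)^2/2)$. Condition (2.1) can be tested from the gradient, so we stop at the first iterate that passes. For the last claim, the minimizer $w^*$ satisfies
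$$\|w-w^*\|^2\le\langle\nabla\psi(w)-\nabla\psi(w^*),w-w^*\rangle\le\delta.\qquad\square$$

## 3 The RiAL-CF Method and Its Oracle Complexity

### 3.1 The RiAL-CF Method

We describe the method for $d\ge3$. Lower dimensions are reduced to $d=3$ in the proof of Theorem 3.1.

Split (1.1) by the constraint $\mathcal A(x)=y$, with multiplier $z_k$ and penalty parameter $\sigma_k$. Minimizing the AL function over $y$ leaves, up to a constant,
$$\mathcal L_k:=f+H_k\circ\mathcal A,\qquad H_k(y):=M_{h/\sigma_k}(y+z_k/\sigma_k).$$
Our inner solver returns two nearby points. The first is the candidate stationary point, and the second enters the classical dual update.

> **Algorithm 1: RiAL-CF.** Input $x_1\in\mathcal M$, $z_1=0$, $\sigma_1>0$, $\eta_1\in(0,1/2]$, $b>1$. For $k=1,2,\dots$:
> 1. Obtain $(x_{k+1},\tilde x_{k+1})$ from Algorithm 2 with $F=\mathcal L_k$, $\eta=\eta_k$, and starting point $x_k$.
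> 2. Set $y_{k+1}=\mathrm{prox}_{h/\sigma_k}(\mathcal A(\tilde x_{k+1})+z_k/\sigma_k)$.
> 3. Set $z_{k+1}=z_k+\sigma_k(\mathcal A(\tilde x_{k+1})-y_{k+1})$.
> 4. Set $\sigma_{k+1}=b\sigma_k$ and $\eta_{k+1}=\eta_k/b$.

The inner solver uses finitely many *charts* $\varphi_1,\dots,\varphi_N$. Each is a diffeomorphism from a neighborhood of $Q_0:=[-1,2]^d$ onto an open subset of $\mathcal M$. In a chart $\varphi$ we write
$$F\circ\varphi=p+g,\qquad p:=f\circ\varphi-\tfrac L2\|\cdot\|^2,\qquad g:=H_k\circ\mathcal A\circ\varphi+\tfrac L2\|\cdot\|^2.\tag{3.1}$$
The constant $L$ will make $p$ concave and $g$ strongly convex.

A *descent step* from $x$ is an inexact step of the difference-of-convex algorithm [17]. Choose a chart with $x=\varphi(u)$ and $u\in[0,1]^d$. Apply Lemma 2.1 to $\psi=g+\langle\nabla p(u),\cdot\rangle$ on $Q_0$, with $\delta=\eta^2/4$, to obtain $w$. If $\|w-u\|\ge\eta$, the step replaces $x$ by $\varphi(w)$. Otherwise it *halts* with output $(x,\tilde x):=(x,\varphi(w))$.

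A *cube* is a dyadic cube $K\subset[0,1]^d$ together with a chart $\varphi$. It is a *root* if $K=[0,1]^d$. Its $3d$ *walls* are its facets and its central sections parallel to the facets. The union $S(K)$ of the walls contains the boundaries of the $2^d$ children of $K$. The wall search and the constant $C_1$ used below come from Lemma 3.3.

> **Algorithm 2: inner solver.** Input $F$, $\eta$, and a point $x$. Start with the list of the $N$ roots, and repeat the following round.
> 1. Select a smallest listed cube $K$ with $x\in\varphi(K)$, and let $D$ be its side length. Let $n\ge1$ be the least power of 2 with $n^{d+1}\ge D/\eta^2$, and set $E=D/n^2$.
> 2. Search all walls of $K$, obtaining points $w$ and estimates of $F(\varphi(w))-F(x)$. If the smallest estimate is below $-C_1E$, replace $x$ by the corresponding $\varphi(w)$.
> 3. Take $\lfloor12C_1E/\eta^2\rfloor+1$ descent steps. If one halts, return its output.
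> 4. Replace $K$ in the list by its children.

### 3.2 Oracle Complexity

We use the oracle and the stationarity notion of [21].

**Definition 3.1.** A call to the *first-order oracle* takes $x\in\mathcal M$, $y\in\mathcal E_2$, and $\lambda>0$. It returns $f(x)$, $\nabla f(x)$, $\mathcal A(x)$, $\nabla\mathcal A(x)$, and $\mathrm{prox}_{\lambda h}(y)$.

**Definition 3.2.** A point $x\in\mathcal M$ is *$\varepsilon$-stationary* if some $y\in\mathcal E_2$ and $z\in\partial h(y)$ satisfy
$$\|\mathrm P_x(\nabla f(x)+\nabla\mathcal A(x)^\top z)\|\le\varepsilon,\qquad\|\mathcal A(x)-y\|\le\varepsilon.$$

Both of the following assumptions are among the hypotheses of [21].

**Assumption 3.1.** For some $\Upsilon>0$, the set $\Omega_{x_1}:=\{x\in\mathcal M:\Phi(x)\le\Phi(x_1)+\Upsilon\}$ is compact.

**Assumption 3.2.** The convex function $h$ is $L_h$-Lipschitz. On $\mathrm{conv}\,\mathcal M$, the mapping $\mathcal A$ is Lipschitz and $\nabla\mathcal A$ is bounded and Lipschitz. Moreover,
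$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac{L_f}2\|x'-x\|^2\quad\forall\,x,x'\in\mathcal M.\tag{3.2}$$

By compactness, we may fix the charts so that the sets $\varphi_i([0,1]^d)$ cover $\Omega_{x_1}$. If $\mathcal M$ is compact, they can be chosen from $\mathcal M$ alone. The method is given these charts, the constants in the assumptions, and a bound for $\|\nabla f\|$ on $\bigcup_i\varphi_i(Q_0)$. All constants in this section depend only on these data and on $\sigma_1,\eta_1,b$.

We first justify the splitting (3.1). A gradient of $g$ costs two oracle calls and does not involve $f$.

**Lemma 3.1.** *There are constants $L,\Gamma\ge1$, independent of $k$, such that the following holds on $Q_0$ in every chart. The function $p$ is concave, $g$ is 1-strongly convex, both gradients are bounded by $\Gamma$, and $\nabla g$ is $\Gamma(1+\sigma_k)$-Lipschitz.*

*Proof.* The Jacobians of $\varphi$ and $a:=\mathcal A\circ\varphi$ are bounded and Lipschitz on $Q_0$. By Theorem 2.1, $H_k$ is convex, $\|\nabla H_k\|\le L_h$, and $\nabla H_k$ is $\sigma_k$-Lipschitz. Together with (3.2), this gives
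$$f(\varphi(u'))\le f(\varphi(u))+\langle\nabla(f\circ\varphi)(u),u'-u\rangle+C\|u'-u\|^2,$$
$$H_k(a(u'))\ge H_k(a(u))+\langle\nabla(H_k\circ a)(u),u'-u\rangle-C\|u'-u\|^2,$$
with $C$ independent of $k$. Take $L=2C+1$. The remaining claims follow from the chain rule. $\square$

**Lemma 3.2.** *A descent step that does not halt decreases $F$ by at least $\eta^2/4$, and its endpoints are joined by a continuous curve in $\mathcal M$ on which $F$ never exceeds its initial value. If the step halts, then $z:=\nabla H_k(\mathcal A(\tilde x))$ satisfies*
$$\|\mathrm P_x(\nabla f(x)+\nabla\mathcal A(x)^\top z)\|\le C_0\eta,\qquad\|\mathcal A(x)-\mathcal A(\tilde x)\|\le C_0\eta\tag{3.3}$$
*for a constant $C_0$.*

*Proof.* Suppose $\|w-u\|\ge\eta$. Strong convexity and (2.1) give $\psi(u)\ge\psi(w)-\eta^2/4+\eta^2/2$. For $u_t=u+t(w-u)$ with $t\in[0,1]$, the concavity of $p$ and the convexity of $\psi$ then yield
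$$F(\varphi(u_t))-F(x)\le\psi(u_t)-\psi(u)\le-t\eta^2/4.$$

Suppose instead that $\|w-u\|<\eta\le1/2$. Then $Q_0$ contains the ball of radius $1/2$ about $w$, so (2.1) gives $\|\nabla\psi(w)\|\le\eta^2/2$. We have
$$\nabla\psi(w)=\nabla\varphi(u)^\top\nabla f(x)+\nabla a(w)^\top z+L(w-u).$$
Since $\nabla a$ is Lipschitz and $\|z\|\le L_h$, it follows that $\|\nabla\varphi(u)^\top(\nabla f(x)+\nabla\mathcal A(x)^\top z)\|\le C\eta$. The map $\nabla\varphi(u)$ is an isomorphism onto $\mathrm T_x\mathcal M$ with uniformly bounded inverse, which gives the first bound in (3.3). The second holds because $a$ is Lipschitz. $\square$

The next lemma is the main step. Its accuracy does not depend on $\sigma_k$, and it uses no value of $g$.

**Lemma 3.3 (wall search).** *There is a constant $C_1$ with the following property. Let $W$ be a wall of a cube $K$ of side length $D$, let $u\in K$, and let $n=2^J$ and $E=D/n^2$ with $J\ge0$ an integer. One can compute $\mathcal O(n^{d-1})$ points $w\in W$ such that*

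*(i) one of them satisfies $F(\varphi(w))\le\min_WF\circ\varphi+C_1E$;*

*(ii) for each of them, $F(\varphi(w))-F(\varphi(u))$ is known to within $C_1E$.*

*This takes $\mathcal O(n^{d-1})$ evaluations of $f$ and $\mathcal O(\mu n^{d-1}\log((2+\sigma_k)/E))$ oracle calls, where $\mu=1$ for $d\ge4$ and $\mu=(J+1)^2$ for $d=3$.*

*Proof.* Let $Z$ be obtained by dilating $W$ about its center $c_0$ by the factor $1+2\Gamma$. For $c\in Z$, let $e(c)$ and $w(c)$ be the optimal value and the solution of
$$\min_{w\in W}\ g(w)+\frac{\|w-c\|^2}{2D}.\tag{3.4}$$
Theorem 2.1, applied to $g+\iota_W$ in the affine hull of $W$, shows that $\nabla e(c)=(c-w(c))/D$ is $1/D$-Lipschitz. By Lemma 2.1, a point $\hat w(c)\in W$ with $\|\hat w(c)-w(c)\|\le E$ costs $\mathcal O(\log((2+\sigma_k)/E))$ calls.

For $0\le j\le J$, divide $Z$ into $2^{j(d-1)}$ congruent cubes and let $Z_j$ be the set of their centers. The points we return are $\hat w(c)$ for $c\in Z_J$.

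(i) Let $w^*$ minimize $p+g$ over $W$, and let $s^*$ be the component of $-\nabla p(w^*)$ parallel to $W$. Then $\langle\nabla g(w^*)-s^*,w'-w^*\rangle\ge0$ for all $w'\in W$. Hence $w^*=w(c^*)$ for $c^*:=w^*+Ds^*\in Z$.

Choose $c\in Z_J$ with $\|c-c^*\|=\mathcal O(D/n)$, and put $w=w(c)$ and $s=(c-w)/D$. Optimality in (3.4) and the concavity of $p$ give
$$g(w)\le g(w^*)+\langle s,w-w^*\rangle,\qquad p(w)\le p(w^*)-\langle s^*,w-w^*\rangle.$$
Because $(w-w^*)+D(s-s^*)=c-c^*$, we obtain
$$(p+g)(w)-(p+g)(w^*)\le\langle s-s^*,w-w^*\rangle\le\frac{\|c-c^*\|^2}{4D}=\mathcal O(E).$$
Passing from $w(c)$ to $\hat w(c)$ changes $p+g$ by at most $2\Gamma E$.

(ii) For $j\ge1$, join each point of $Z_j$ to its parent in $Z_{j-1}$. This edge has length $\mathcal O(D2^{-j})$. Estimate the increment of $e$ along it by a Riemann sum with $m_j$ equally spaced nodes, using $(c-\hat w(c))/D$ in place of $\nabla e(c)$. The error is $\mathcal O(E4^{J-j}/m_j+E2^{-j})$. Choose
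$$m_j=\lceil2^{5(J-j)/2}\rceil\quad(d\ge4),\qquad m_j=(J+1)4^{J-j}\quad(d=3).$$
In both cases the errors along a path from $c_0$ to $Z_J$ sum to $\mathcal O(E)$, and the total number of nodes is $\sum_j2^{j(d-1)}m_j=\mathcal O(\mu n^{d-1})$.

We therefore know $e(c)-e(c_0)$ to within $\mathcal O(E)$ for all $c\in Z_J$. Now $g(w(c))=e(c)-\|w(c)-c\|^2/(2D)$ and $\|w(c)-c\|=\mathcal O(D)$. So we also know $g(\hat w(c))-g(\hat w(c_0))$ to within $\mathcal O(E)$.

The derivative of $t\mapsto g(u+t(\hat w(c_0)-u))$ on $[0,1]$ is monotone and bounded by $\Gamma\sqrt dD$. A Riemann sum with $n^2\le n^{d-1}$ nodes thus gives $g(\hat w(c_0))-g(u)$ to within $\mathcal O(E)$. Finally, the oracle gives $p(u)$ and each $p(\hat w(c))$ exactly. $\square$

We can now bound the cost of one subproblem. Put $\kappa_d=1$ for $d\ge4$ and $\kappa_d=3$ for $d\le3$.

**Lemma 3.4.** *Suppose that $\{x\in\mathcal M:\mathcal L_k(x)\le\mathcal L_k(x_k)\}\subset\Omega_{x_1}$. Then Algorithm 2 returns a pair satisfying (3.3) and $\mathcal L_k(x_{k+1})\le\mathcal L_k(x_k)$. It uses $\mathcal O(\eta_k^{-\gamma_d})$ evaluations of $(f,\nabla f)$ and $\mathcal O(\eta_k^{-\gamma_d}\log^{\kappa_d}(1/\eta_k))$ oracle calls.*

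*Proof.* By Lemmas 3.2 and 3.3(ii), $F(x)$ never increases. Hence $x$ stays in $\Omega_{x_1}$, which is always covered by the images of the listed cubes. So every round is well defined.

Consider a round that starts at $x^0$, and put $F_S=\min_{S(K)}F\circ\varphi$. By Lemma 3.3, the smallest estimate is at most $F_S-F(x^0)+2C_1E$. Whether or not line 2 replaces $x$, after that line we have $x\in\varphi(K)$ and $F(x)\le F_S+3C_1E$. If no step in line 3 halts, then $F(x)<F_S$ afterwards. Consequently, at all times,
$$F(x)<\min_{\varphi(\partial K')}F\quad\text{for every listed cube }(K',\varphi)\text{ that is not a root}.\tag{3.5}$$

Suppose a round selects a cube $K$ that is not a root. The boundary of $\varphi(K)$ in $\mathcal M$ is $\varphi(\partial K)$, and by (3.5) the curves of Lemma 3.2 cannot meet it. Thus $x$ stays in $\varphi(K)$ throughout the round. If the round is completed, the next selected cube has side length at most $D/2$. In that case $F$ has also decreased by at least $\eta^2/4$ within $\varphi(K)$, so $\eta^2/4\le2\Gamma\sqrt dD$.

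It follows that there are at most $N$ rounds with $D=1$ and at most one round for each smaller side length. Moreover, every selected cube has $D\ge c\eta^2$, since it is a root or a child of a cube whose round was completed. In particular, the algorithm terminates.

In each round, $D/\eta^2\le n^{d+1}\le CD/\eta^2$, and hence $c\le E/\eta^2\le n^{d-1}$. The round therefore takes $\mathcal O(n^{d-1})$ descent steps. Since $\sigma_k\eta_k=\sigma_1\eta_1$, Lemmas 2.1 and 3.3 bound its cost by $\mathcal O(n^{d-1})$ evaluations of $(f,\nabla f)$ and $\mathcal O(n^{d-1}\log^{\kappa_d}(1/\eta))$ calls. Finally,
$$n^{d-1}=\mathcal O\big(D^{(d-1)/(d+1)}\eta^{-\gamma_d}\big),$$
and the sum over the dyadic values of $D$ is geometric. $\square$

Our main result follows.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and take $\sigma_1\ge3bL_h^2/((b-1)\Upsilon)$. For every $d\ge1$ and $\varepsilon\in(0,1/2]$, RiAL-CF finds an $\varepsilon$-stationary point of problem (1.1) within*
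$$\mathcal O\big(\varepsilon^{-\gamma_d}\log^{\kappa_d}(1/\varepsilon)\big)$$
*first-order oracle calls. Only $\mathcal O(\varepsilon^{-\gamma_d})$ of these calls use $f$ or $\nabla f$.*

*Proof.* If $d<3$, run the method on the product of $\mathcal M$ with $3-d$ circles, letting $f$ and $\mathcal A$ ignore the new variables. This preserves the assumptions, the oracle, and Definition 3.2, and $\gamma_d=\gamma_3$. So assume $d\ge3$.

By Theorem 2.1, $z_{k+1}=\nabla H_k(\mathcal A(\tilde x_{k+1}))\in\partial h(y_{k+1})$. Hence $\|z_k\|\le L_h$ for all $k$, and, as in [21],
$$\Phi-\frac{3L_h^2}{2\sigma_k}\le\mathcal L_k\le\Phi+\frac{L_h^2}{\sigma_k}.$$
Thus $\mathcal L_k(x)\le\mathcal L_k(x_k)$ implies $\Phi(x)\le\Phi(x_k)+3L_h^2/\sigma_k$. Since $\sum_k3L_h^2/\sigma_k\le\Upsilon$, induction shows that Lemma 3.4 applies for every $k$.

Next, $\|\mathcal A(\tilde x_{k+1})-y_{k+1}\|=\|z_{k+1}-z_k\|/\sigma_k\le2L_h/\sigma_k$. By (3.3), the point $x_{k+1}$ is $(C_0\eta_k+2L_h/\sigma_k)$-stationary. This tolerance is a constant multiple of $\eta_k$. Hence $\eta_k\ge c\varepsilon$ at the first $k$ for which the tolerance is at most $\varepsilon$. Summing the geometrically increasing bounds of Lemma 3.4 up to that index proves the theorem. $\square$

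For every problem covered by the $\mathcal O(\varepsilon^{-3})$ theorem of [21], Theorem 3.1 gives an exponent below 2. It therefore also improves the exponent of [19], without normal compatibility. The gain comes from the inner solver, since the proof uses only the boundedness of the multipliers. The bound is not dimension-free, and the constants in our proof may grow exponentially or faster with $d$.

## 4 Lower Bounds

In this section $\mathcal M$ is compact and connected, $\rho$ is its geodesic distance, and $\mathcal A=\mathrm{id}$. Constants depend only on $\mathcal M$. We consider a deterministic method that stops after at most $T-1$ calls, and treat its output as one more query. We answer the queries adaptively, repeating the earlier answer for $f$ at a repeated point, and then construct an instance that agrees with all answers.

For $x,c\in\mathcal M$, fix a minimal geodesic $[0,1]\to\mathcal M$ from $c$ to $x$. Let $G(x,c)\in\mathrm T_x\mathcal M$ be its terminal velocity, so that $\|G(x,c)\|=\rho(x,c)$.

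**Lemma 4.1.** *Let $x_1,\dots,x_T\in\mathcal M$ be distinct, and let $c_t\in\mathcal M$ and $\beta_t\in\mathbb R$ satisfy*
$$v_t:=\beta_t+\tfrac12\rho(x_t,c_t)^2\le\beta_s+\tfrac12\rho(x_t,c_s)^2\quad\forall\,s,t.\tag{4.1}$$
*Then some $f\in C^\infty(\mathcal E_1)$ has $f(x_t)=v_t$ and $\nabla f(x_t)=G(x_t,c_t)$ for all $t$, satisfies (3.2) with $L_f\le C$, and has $\|\nabla f\|\le C$ on $\mathcal M$.*

*Proof.* We first show that there is a constant $C_2$ with
$$\tfrac12\rho(x',c)^2\le\tfrac12\rho(x,c)^2+\langle G(x,c),x'-x\rangle+C_2\|x'-x\|^2\quad\forall\,x,x',c\in\mathcal M.\tag{4.2}$$
Fix $r>0$ below the injectivity radius and $\theta\in(0,1)$ with $\theta\max\rho\le r/2$. Let $c'$ be the point of the chosen geodesic with $\rho(x,c')=\theta\rho(x,c)$. Then
$$\rho(x',c)^2\le\frac{\rho(x',c')^2}{\theta}+\frac{\rho(c',c)^2}{1-\theta},$$
with equality at $x'=x$. For $\rho(x',x)\le r/2$, the right side is smooth in $x'$, has uniformly bounded second derivatives, and has Riemannian gradient $2G(x,c)$ at $x$. Taylor's formula gives (4.2) for such $x'$. For all other $x'$, the distance $\|x'-x\|$ is bounded below, so it suffices to enlarge $C_2$.

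Put $q_t(x)=v_t+\langle G(x_t,c_t),x-x_t\rangle+(C_2+1)\|x-x_t\|^2$. By (4.1) and (4.2), $q_s(x_t)>v_t$ for $s\ne t$. Hence $\min_tq_t-(C_2+1)\|\cdot\|^2$ is concave, has bounded slopes, and is affine near each $x_t$. Convolve it with a sufficiently narrow even mollifier and add the quadratic back. $\square$

### 4.1 A Bound in Every Dimension

We hide a small circulation in the proximal answers. The construction is related to the gradient-only lower bounds of [8], and to Asplund's observation [1] that a small rotation is monotone along all short cycles.

**Lemma 4.2.** *For small $\varepsilon$ and $T\le c/\varepsilon$, there is an instance with $L_f,L_h,\max_{\mathcal M}\|\nabla f\|\le C$ on which the output is not $\varepsilon$-stationary.*

*Proof.* Fix a smooth simple closed curve $\mathcal C\subset\mathcal M$. Extend its unit tangent field to an $\ell$-Lipschitz field $\tau$ on $\mathcal E_1$ with $\|\tau\|\le1$. Let $B$ be a closed ball about the origin containing the unit neighborhood of $\mathcal M$, and put $\theta=8\varepsilon\le1$.

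*The answers.* For a query $x_t$, let $c_t$ be a $\rho$-nearest point of $\mathcal C$ and let $\beta_t=0$. Then (4.1) holds. We answer according to $f=f_0-\|\cdot\|^2/2$, where $f_0$ has the values and gradients prescribed in Lemma 4.1.

For a proximal query $(w,\lambda)$, Brouwer's theorem gives $z\in B$ with $z=\mathrm{proj}_B\big((w+\theta\tau(z))/(1+\lambda)\big)$. We answer $y=w-\lambda z$, so that
$$y\in z-\theta\tau(z)+N_B(z).\tag{4.3}$$
For the output $x$ we do the same with $(w,\lambda)=(x,0)$. This produces a point $\bar z=x+\theta\tau(\bar z)$.

*The function $h$.* Put $r(z)=z/2-\theta\tau(z)$. Consider a cycle through distinct points $z_1,z_2,\dots$ among the at most $T$ points just produced, and let $P$ be its length. If $T\le1/(4\theta\ell)$, then
$$\begin{aligned}\sum_i\langle r(z_i),z_{i+1}-z_i\rangle&=-\frac14\sum_i\|z_{i+1}-z_i\|^2-\theta\sum_i\langle\tau(z_i)-\tau(z_1),z_{i+1}-z_i\rangle\\&\le-\frac{P^2}{4T}+\theta\ell P^2\le0.\end{aligned}$$
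Every cycle decomposes into such cycles, so $r$ is cyclically monotone on these points. By [18, Theorem 24.8], some closed proper convex $\psi$ satisfies $r(z)\in\partial\psi(z)$ at each of them.

Let $h$ be the conjugate of $\psi+\|\cdot\|^2/4+\iota_B$. It is Lipschitz with constant at most the radius of $B$, and $\nabla h$ is 2-Lipschitz. By (4.3), $y\in\partial h^*(z)$, that is, $z=\nabla h(y)$. Thus all proximal answers are correct, and $\nabla h(x)=\bar z$.

*The output.* Let $c\in\mathcal C$ be the point chosen for $x$. If $x$ were $\varepsilon$-stationary, its multiplier would lie within $2\varepsilon$ of $\bar z$, and so
$$\|G(x,c)+\theta\,\mathrm P_x\tau(\bar z)\|\le3\varepsilon.$$
If $\rho(x,c)\ge2\theta$, the left side is at least $\theta$, a contradiction. Otherwise $\mathrm P_x\tau(\bar z)=\tau(c)+\mathcal O(\theta)$. Also $\langle G(x,c),\tau(c)\rangle=\mathcal O(\theta^2)$, because the geodesic leaves $\mathcal C$ orthogonally and has ambient acceleration $\mathcal O(\theta^2)$. Taking the inner product with $\tau(c)$ shows that the left side is at least $\theta-\mathcal O(\theta^2)>3\varepsilon$, again a contradiction. $\square$

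### 4.2 A Sharper Bound for $d\ge4$

We now take $h=0$ and let the minimizer of $f$ move away from the queries. Its motion comes from a game of $T$ rounds in $\mathbb R^d$. In round $t$, a pursuer names a point $y_t$. An evader then extends a 1-Lipschitz curve $\omega$ to an interval $[0,u_t]$, where $0=u_1\le u_2\le\cdots$. The game resembles the three-dimensional angel problem [4, 14]. Our strategy uses conditional expectations, in the manner of Erdős and Selfridge [12].

**Lemma 4.3.** *For $d\ge4$, the evader can stay within distance $CT^{1/\gamma_d}$ of the origin and ensure that*
$$\|\omega(u)-y_s\|\ge8\sqrt{u-u_s}+1\qquad\text{for all }s\text{ and all }u\in[u_s,u_T].\tag{4.4}$$

*Proof.* Let $q=(d-1)/2$ and $J=\lfloor\log_2T\rfloor$. For $0\le j\le J$ and a constant $A\ge1$, define
$$\lambda_j=1+\min\{j,J-j\},\quad r_j=A\lambda_j2^{j/\gamma_d},\quad V=12\sum_ir_i2^{-i},\quad a_j=V2^j.$$
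Since $\gamma_d>1$, we have $V\le CA$ and $\sum_jr_j\le CAT^{1/\gamma_d}$.

Put $\chi_j(\ell)=((a_j+\ell)/\ell^2)^q$, and let $Z_j$ be independent and uniform in the balls of radius $r_j$ about the origin. The function $\chi_j$ is decreasing and $r_j\le a_j$. Splitting the expectation at distance $r_j$ therefore gives, for every $y$,
$$2^j\,\mathbb E\,\chi_j(\|Z_j-y\|)\le2^j(d+1)\Big(\frac{2a_j}{r_j^2}\Big)^q=(d+1)\Big(\frac{2V}{A^2}\Big)^q\lambda_j^{-2q}=:\delta_j.\tag{4.5}$$
Taking $A$ large makes $\delta:=\sum_j\delta_j$ as small as we wish, uniformly in $T$.

*Positions.* In round $t$, partition $\{1,\dots,t\}$ according to the binary digits of $t$. If digit $j$ is 1, let $I_j=\{m+1,\dots,m+2^j\}$ with $m=2^{j+1}\lfloor t/2^{j+1}\rfloor$. Otherwise let $I_j=\emptyset$. The evader's position is $p_t=\sum_j\xi_j$, where $\|\xi_j\|\le r_j$ and initially all $\xi_j=0$. Define
$$U_j(p)=\sum_{s\in I_j}\chi_j(\|p-y_s\|),\qquad W_j=\mathbb E\sum_{i\ge j}U_i\Big(\sum_{l\ge j}\xi_l+\sum_{l<j}Z_l\Big),\qquad W_{J+1}=0.$$

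We maintain $W_j\le\sum_{i\ge j}\delta_i$ for all $j$. Let $2^\nu$ be the largest power of 2 dividing $t$. For $j>\nu$ the set $I_j$ is unchanged from the previous round, and we keep $\xi_j$. For $j=\nu,\dots,0$ in turn, (4.5) shows that the average of $W_j$ over $\xi_j$ is at most $W_{j+1}+\delta_j$. We choose $\xi_j$ so that $W_j$ does not exceed this average. As a result,
$$\sum_jU_j(p_t)\le\delta.\tag{4.6}$$
In particular, $\|p_t-y_t\|\ge1$ when $\delta\le1$.

*Lengths.* We will join $p_{t-1}$ to $p_t$ by a unit-speed curve of length at most $3\|p_t-p_{t-1}\|\le6\sum_{i:\,2^i\mid t}r_i$. If $s\in I_j$ in round $t$, then $(s,t]$ lies strictly between two consecutive multiples of $2^{j+1}$. It thus contains at most $2^{j+1-i}$ multiples of $2^i$, which gives
$$u_t-u_s\le a_j.\tag{4.7}$$

*Curves.* Let $\Delta=\|p_t-p_{t-1}\|$. If $\Delta=0$, set $u_t=u_{t-1}$. Otherwise consider the two-segment path $p_{t-1}\to w\to p_t$, with $w$ uniform in the ball of radius $\Delta$ about $p_{t-1}$.

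Let $s\in I_j$ in round $t-1$, and put $\ell=\|p_{t-1}-y_s\|$. Suppose (4.4) fails at a point of the first segment whose distance from $y_s$ is $e$. That point is within $\ell+e$ of $p_{t-1}$, so (4.7) gives $e<9\sqrt{a_j+\ell+e}$. Hence $e<90\sqrt{a_j+\ell}$. The rays from $p_{t-1}$ that meet the ball of this radius about $y_s$ form a fraction at most $C\chi_j(\ell)$ of all directions. By (4.6), the first segment violates (4.4) with probability at most $C\delta$.

If $s\in I_j$ in round $t$, then by (4.7) a violation on the second segment lies within $9\sqrt{a_j}$ of $y_s$. Since $\|w-p_t\|\le2\Delta$, the same estimate for rays from $p_t$ bounds the probability of any such violation by $C\delta$. For small $\delta$, some choice of $w$ avoids all violations. $\square$

The next lemma converts this strategy into oracle answers.

**Lemma 4.4.** *Let $d\ge4$. For small $\varepsilon$ and $T\le c\varepsilon^{-\gamma_d}$, one can respond to adaptive queries $x_1,\dots,x_T$ with pairs $(c_t,\beta_t)$ satisfying (4.1) and $\rho(x_t,c_t)\ge2\varepsilon$.*

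*Proof.* Measure distances in units of $2\varepsilon$ and values in units of $4\varepsilon^2$, and continue to write $\rho$ for the distance. The goal becomes (4.1) together with $\rho(x_t,c_t)\ge1$.

Orthogonal projection onto a fixed affine tangent space gives a 1-Lipschitz map $\pi:\mathcal M\to\mathbb R^d$. It has a 2-Lipschitz right inverse on a ball of radius $c'/\varepsilon$, for a constant $c'>0$. For small $c$, the game of Lemma 4.3 fits into this ball. Play it with $y_t=\pi(x_t)$, lift the curve to $\mathcal M$, and slow it down by the factor 2. We obtain a 1-Lipschitz curve in $\mathcal M$ and times, again denoted by $\omega$ and $u_t$, such that
$$\rho(\omega(u),x_s)\ge5\sqrt{u-u_s}+1\qquad(u\ge u_s).\tag{4.8}$$

*The answers.* For an answered query $s$, put $B_s(c)=v_s-\rho(x_s,c)^2/2$. Call a pair $(c,\beta)$ *$t$-admissible* if there is a 1-Lipschitz curve $\zeta:[0,\ell]\to\mathcal M$ from $c$ to $\omega(u_t)$ with $\ell\le\beta+u_t$ and
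$$B_s(\zeta(r))\le\beta-r\qquad\text{for all }r\in[0,\ell]\text{ and }s<t.$$
Every tail $(\zeta(r),\beta-r)$ is then $t$-admissible too. We let $(c_t,\beta_t)$ minimize $\beta+\rho(x_t,c)^2/2$ over the $t$-admissible pairs, and let $v_t$ be the minimum. By the Arzelà–Ascoli theorem, a minimizer exists whenever some pair is admissible.

*An invariant.* We prove by induction on $s$ that
$$B_s(c)\le-u+2a+\rho(c,\omega(u))\quad\text{if }0\le a\le u-u_s\text{ and }\rho(c,\omega(u))\le\sqrt a.\tag{4.9}$$
For a given $u$, the argument uses $\omega$ only on $[0,u]$, so it is valid at every stage of the game. Taking $a=0$ gives $B_s(\omega(u))\le-u$.

Assume (4.9) for all $s<t$. Fix $u\ge u_t$ and put $\bar a=u-u_t$. We claim that
$$\big(c,\ -u+2\bar a+\rho(c,\omega(u))\big)\text{ is }t\text{-admissible if }\rho(c,\omega(u))\le\sqrt{\bar a}.\tag{4.10}$$
Follow a minimal geodesic from $c$ to $\omega(u)$, and then follow $\omega$ backwards to $\omega(u_t)$. On the geodesic, the required inequality is (4.9) with $a=\bar a$. At $\omega(u')$ with $u_t\le u'\le u$, we have $\beta-r=u'-2u_t\ge-u'\ge B_s(\omega(u'))$. The total parameter length equals $\beta+u_t$. This proves (4.10). The case $u=u_t$ shows that the answer in round $t$ exists.

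Now let $0\le a\le\bar a$ and $\rho(c,\omega(u))\le\sqrt a$. Put $\alpha=\sqrt{\bar a}-\sqrt a$ and $R=\rho(x_t,c)$. By (4.8), $R\ge5\sqrt{\bar a}-\sqrt a+1$. Move from $c$ a distance $\alpha$ along a minimal geodesic toward $x_t$, and apply (4.10) at the resulting point. This yields
$$v_t\le-u+2\bar a+\rho(c,\omega(u))+\alpha+\tfrac12(R-\alpha)^2,$$
or equivalently,
$$B_t(c)\le-u+2a+\rho(c,\omega(u))+\alpha\big(\tfrac52\sqrt{\bar a}+\tfrac32\sqrt a+1-R\big).$$
The last term is nonpositive, which proves (4.9) for $s=t$.

*Consistency.* Let $(c,\beta)$ be $t$-admissible with curve $\zeta$. Minimality of $v_t$ over the tails gives $B_t(\zeta(r))\le\beta-r$. Append $\omega|_{[u_t,u_{t+1}]}$ to $\zeta$. At a point $\omega(u)$ of the new part, $\beta-r\ge-u\ge B_s(\omega(u))$ for all $s\le t$. Hence $(c,\beta)$ is $(t+1)$-admissible.

For $s<t$, it follows that $(c_s,\beta_s)$ is $t$-admissible, so $v_t\le\beta_s+\rho(x_t,c_s)^2/2$. Admissibility of $(c_t,\beta_t)$ gives $B_s(c_t)\le\beta_t$, that is, $v_s\le\beta_t+\rho(x_s,c_t)^2/2$. This proves (4.1).

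*Distance to the center.* Let $R=\rho(x_t,c_t)$. If $c_t=\omega(u_t)$, then $R\ge1$ by (4.8). Otherwise, comparison with a tail gives $R^2/2\le-r+(R+r)^2/2$ for all small $r>0$, and again $R\ge1$. $\square$

**Theorem 4.1.** *Let $\mathcal M$ be compact and connected, of dimension $d\ge1$. There are $c,C,\varepsilon_0>0$, depending only on $\mathcal M$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every deterministic method making at most $c\varepsilon^{-\gamma_d}$ oracle calls, there is an instance of (1.1) on which the output is not $\varepsilon$-stationary. The instance satisfies Assumptions 3.1 and 3.2, with $\mathcal A=\mathrm{id}$ and $L_f,L_h,\max_{\mathcal M}\|\nabla f\|\le C$. For $d\ge4$, the conclusion holds even if only evaluations of $(f,\nabla f)$ are counted.*

*Proof.* For $d\le3$ we have $\gamma_d=1$, and Lemma 4.2 applies. For $d\ge4$, take $h=0$, answer as in Lemma 4.4, and obtain $f$ from Lemma 4.1. At every query, including the output, $\|\mathrm P_{x_t}\nabla f(x_t)\|=\rho(x_t,c_t)\ge2\varepsilon$. $\square$

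The constants of Theorem 3.1 are uniform over these instances, so $\gamma_d$ is the optimal deterministic exponent in every dimension. For $d\ge4$, the number of evaluations of $f$ in RiAL-CF is optimal up to a constant factor, and its total number of calls is optimal up to one logarithm.

## 5 Concluding Remarks

We have lowered the $\mathcal O(\varepsilon^{-3})$ bound of [21] to $\widetilde{\mathcal O}(\varepsilon^{-\gamma_d})$ for the same problem class and oracle, and have shown that no deterministic method achieves a smaller exponent on any compact connected manifold. The result concerns $\varepsilon\to0$ on a fixed manifold, and we make no claim about practical efficiency in high dimension.

Three questions remain open. The first is whether the logarithmic factors are necessary. The second is whether the exponent is the same in every dimension when $\nabla f$ has a bounded Lipschitz constant; our lower bounds use the fact that (3.2) restricts the curvature of $f$ only from above. The third is the randomized complexity of (1.1), since randomization is known to help for smooth problems in fixed dimension [22].
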